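# Convergence Rate of Shor's r-Algorithm without Strong Convexity: Convex Polynomials, Higher-Order Smoothness and Self-Concordance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shor's r-algorithm is a gradient method whose metric is dilated along differences of successive gradients. Krutikov, Tovbis, Gutova, Rozhnov and Kazakovtsev bounded its linear rate on smooth strongly convex functions by means of the condition number in the best fixed coordinate system. We extend this estimate by measuring each iteration in the norm generated by the current sublevel set. We assume a differentiable convex objective with a bounded initial sublevel set, dilation coefficients in a fixed compact subinterval of $(1,\infty)$, and an exact or strong Wolfe line search.

On a convex polynomial of degree $d$ in $n$ variables, the unmodified algorithm reaches relative accuracy $\varepsilon$ in $O(nd^2\ln(1/\varepsilon))$ iterations, plus $O(n)$ times the logarithm of an initial eccentricity. The rate does not depend on the coefficients of the polynomial. If the $d$th derivative of the objective is Lipschitz, the error after $k$ iterations is $O(k^{-d})$, with a constant that depends on the dimension and the problem. We also prove R-linear convergence on every real analytic convex function on $\mathbb R^n$ that attains its minimum, and an iteration bound for self-concordant functions that is linear in the initial error.

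**Keywords:** r-algorithm; space dilation; convergence rate; convex polynomial; degenerate minimum; self-concordance

**MSC:** 90C25; 90C30; 90C53

## 1. Introduction

Let $f$ be a differentiable convex function of $n$ variables. We study the problem

$$f(x)\to\min,\qquad x\in\mathbb R^n. \tag{1}$$

Write $f^*$ for its optimal value and $\delta_k=f(x_k)-f^*$ for the error at iteration $k$.

The r-algorithm of Shor and Zhurbenko [1,2] descends along the gradient in a variable metric, which it dilates along the difference of the last two gradients. We use the matrix form due to Skokov [3]. Burke, Lewis and Overton [4] proved linear convergence on convex quadratics in two variables. Tovbis, Krutikov and Kazakovtsev [5] obtained a linear rate on strongly convex functions with a Lipschitz gradient.

The closest earlier work is that of Krutikov et al. [6]. Let $\kappa_V=L_V/\rho_V$ be the ratio of the Lipschitz constant of the gradient to the strong convexity constant, computed in the coordinates $\hat x=Vx$ that make it smallest. For exact line search, initial matrix $H_0$ and dilation coefficients in $[\alpha_m,\alpha_M]$, Theorems 2 and 4 of [6] give

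$$\delta_k\le\delta_0\exp\left\{-\frac{\frac kn\ln\alpha_m^2-\ln\operatorname{cond}(VH_0V^T)}{\kappa_V^2(\alpha_M^2-1)}\right\}. \tag{2}$$

Estimate (2) needs one coordinate system to serve the whole run. It deteriorates when the curvature changes from level to level, and it does not apply at a degenerate minimum. Yet the largest advantage over BFGS reported in [6] occurs on a quartic polynomial with a degenerate minimum.

Rates without strong convexity are known for other methods. For BFGS, Ding et al. [7] proved an $O(1/k)$ rate on convex functions with a Lipschitz gradient and a bounded sublevel set. Jin and Mokhtari [8] analyzed BFGS on strongly self-concordant functions. The basic tensor method of order $d$ has rate $O(k^{-d})$, but it evaluates all derivatives up to order $d$ [9]. Slot, Steurer and Wiedmer [10] showed that the ellipsoid method minimizes convex polynomials in polynomial time. Cutting-plane methods converge linearly on general convex functions over bounded sets [11], and we do not improve their complexity. Our subject is what the r-algorithm itself guarantees.

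The contributions are listed below. Throughout, $f$ is convex, the line search is exact or satisfies the strong Wolfe conditions, and the initial sublevel set is bounded unless stated otherwise. The number $E_0\ge1$ measures the eccentricity of this set in the initial metric. In iteration counts, $O(\cdot)$ hides only $\alpha_m$, $\alpha_M$ and the line search parameters.

1. We replace strong convexity and the Lipschitz condition by a one-dimensional condition on chords of sublevel sets, and prove a general estimate under it (Theorem 1). The hypotheses of [6] are a special case.

2. On a polynomial of degree $d$, the error falls below $\varepsilon$ after $O\big(n\ln E_0+nd^2\ln(\delta_0/\varepsilon)\big)$ iterations (Theorem 2).

3. If the $d$th derivative is Lipschitz, then $\delta_k=O(k^{-d})$, with an explicit iteration bound proportional to $n$ (Theorem 3). The method uses only function values and gradients and is not given $d$. If $f$ is real analytic on $\mathbb R^n$ and attains its minimum, convergence is R-linear even when the sublevel sets are unbounded (Theorem 4).

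4. On a standard self-concordant function, $O\big(n[\ln E_0+\delta_0+\ln(\delta_0/\varepsilon)]\big)$ iterations suffice (Theorem 5).

To our knowledge, apart from the quadratic case, the results in items 2–4 are new for the r-algorithm.

Several ingredients are borrowed. As in [5,6], we compare the growth of the determinant of the inverse metric with the growth of its size. That technique goes back to Powell's analysis of quasi-Newton methods [12]. We measure size by an enclosing ellipsoid instead of the trace, which leads to a volume comparison like that of the ellipsoid method [2,11]. Measuring curvature relative to a convex set is familiar from the Frank–Wolfe method [13] and from [14], where the set is a fixed feasible region. For polynomials, the limiting form of our chord inequality at a point is, up to a constant, Lemma 5 of Ahmadi, Chaudhry and Zhang [15].

Section 2 specifies the method, and Section 3 proves the general estimate. Section 4 treats polynomials, higher smoothness and analytic functions. Section 5 treats self-concordant functions. Section 6 gives examples, and Section 7 summarizes the results and their limits.

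## 2. Minimization Method with Space Dilation in the Direction of the Gradient Difference

We write $(\cdot,\cdot)$ for the dot product and put $g(x)=\nabla f(x)$, $g_k=g(x_k)$, $f_k=f(x_k)$ and

$$S(x)=\{z: f(z)\le f(x)\},\qquad S_k=S(x_k).$$

**Condition 1.** The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed and convex, its domain is open, and it is differentiable on its domain. The point $x_0$ lies in the domain and is not a minimizer. The set $S_0$ is bounded.

Under Condition 1 the set $S_0$ is compact, so a minimizer $x^*$ exists. Infinite values are needed only in Section 5.

Starting from $x_0$ and any symmetric matrix $H_0>0$, the r-algorithm computes

$$x_{k+1}=x_k-\gamma_ks_k,\qquad s_k=H_kg_k,\qquad y_k=g_k-g_{k+1}, \tag{3}$$

$$H_{k+1}=H_k-\Big(1-\frac1{\alpha_k^2}\Big)\frac{H_ky_ky_k^TH_k}{(y_k,H_ky_k)},\qquad 1<\alpha_m\le\alpha_k\le\alpha_M. \tag{4}$$

If $g_k=0$, the method stops and all later errors are taken to be zero.

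To describe the admissible steps, put

$$B_k=f_k-f_{k+1}-(g_{k+1},x_k-x_{k+1}).$$

By convexity $B_k\ge0$. We require that $\gamma_k>0$, that $x_{k+1}$ lie in the domain, and that

$$(y_k,s_k)\ge\theta\,(g_k,s_k),\qquad B_k\le\eta\,(f_k-f_{k+1}) \tag{5}$$

for fixed $\theta\in(0,1]$ and $\eta\ge1$. These inequalities imply $y_k\ne0$ and $f_{k+1}\le f_k$.

Exact line search, which is used in [6], gives $(g_{k+1},s_k)=0$. It therefore satisfies (5) with $\theta=\eta=1$. The strong Wolfe conditions are

$$f_k-f_{k+1}\ge c_1\gamma_k(g_k,s_k),\qquad |(g_{k+1},s_k)|\le c_2(g_k,s_k),\qquad 0<c_1<c_2<1 .$$

Since $B_k=f_k-f_{k+1}-\gamma_k(g_{k+1},s_k)$, they imply (5) with $\theta=1-c_2$ and $\eta=1+c_2/c_1$.

We will use the constant

$$c=\frac{8\eta(\alpha_M^2-1)}{\theta^2}.$$

For $0<\varepsilon\le\delta_0$, let $N(\varepsilon)=\sup\{k:\delta_k\ge\varepsilon\}$. Thus the error is below $\varepsilon$ from iteration $N(\varepsilon)+1$ on.

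The following identities come from the Sherman–Morrison formula.

**Lemma 1** ([6], Lemma 1). *The matrices $H_k$ are positive definite, and $A_k=H_k^{-1}$ satisfies*

$$A_{k+1}=A_k+(\alpha_k^2-1)\frac{y_ky_k^T}{(y_k,H_ky_k)},\qquad \det A_{k+1}=\alpha_k^2\det A_k. \tag{6}$$

## 3. Convergence Rate of the Method in the Norms of the Sublevel Sets

By a *body* we mean a compact convex set $K=-K$ with nonempty interior. For a body $K$ and a symmetric matrix $A>0$, define

$$\|v\|_K=\max_{h\in K}(v,h),\qquad \Lambda(A,K)=\max_{h\in K}(Ah,h),$$

$$E(A,K)=\frac{\Lambda(A,K)}{(\det A)^{1/n}}\Big(\frac{\omega_n}{\operatorname{vol}K}\Big)^{2/n},$$

where $\omega_n$ is the volume of the Euclidean unit ball. The ellipsoid $\{h:(Ah,h)\le\Lambda(A,K)\}$ contains $K$ and has volume $E(A,K)^{n/2}\operatorname{vol}K$. Hence

$$E(A,K)\ge1. \tag{7}$$

The next lemma allows a different norm at every iteration, provided the bodies are nested.

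**Lemma 2.** *Suppose that algorithm (3)–(5) has made $k$ steps, and let $K_0\supseteq K_1\supseteq\dots\supseteq K_k$ be bodies. Then*

$$\frac kn\ln\alpha_m^2\le\ln E(A_0,K_0)+\frac2n\ln\frac{\operatorname{vol}K_0}{\operatorname{vol}K_k}+(\alpha_M^2-1)\sum_{i=0}^{k-1}\xi_i, \tag{8}$$

*where*

$$\xi_i=\min\left\{1,\ \frac{\|y_i\|_{K_i}^2}{\theta^2\|g_i\|_{K_i}^2}\right\}.$$

**Proof of Lemma 2.** Put $\Lambda_i=\Lambda(A_i,K_i)$. The Cauchy–Schwarz inequality gives $(v,h)^2\le(v,H_iv)(A_ih,h)$. Maximizing over $h\in K_i$, we obtain

$$\|v\|_{K_i}^2\le\Lambda_i\,(v,H_iv)\qquad\text{for all }v. \tag{9}$$

The first inequality in (5) reads $(y_i,H_ig_i)\ge\theta(g_i,H_ig_i)$. By Cauchy–Schwarz again,

$$(y_i,H_iy_i)\ge\theta^2(g_i,H_ig_i).$$

Applying (9) to $y_i$ and to $g_i$ therefore gives

$$\Lambda_i\,(y_i,H_iy_i)\ge\max\big\{\|y_i\|_{K_i}^2,\ \theta^2\|g_i\|_{K_i}^2\big\}.$$

For $h\in K_{i+1}\subseteq K_i$, formula (6) now yields

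$$(A_{i+1}h,h)\le\Lambda_i+(\alpha_i^2-1)\frac{\|y_i\|_{K_i}^2}{(y_i,H_iy_i)}\le\Lambda_i\big[1+(\alpha_M^2-1)\xi_i\big].$$

Hence $\ln(\Lambda_k/\Lambda_0)\le(\alpha_M^2-1)\sum_{i<k}\xi_i$. On the other hand, by (6) and (7),

$$1\le E(A_k,K_k)\le E(A_0,K_0)\,\frac{\Lambda_k}{\Lambda_0}\,\alpha_m^{-2k/n}\Big(\frac{\operatorname{vol}K_0}{\operatorname{vol}K_k}\Big)^{2/n}.$$

Taking logarithms proves (8). $\square$

From now on, except in Remark 1, we take

$$K_k=S_k-S_k=\{a-b: a,b\in S_k\},\qquad E_0=E(A_0,K_0).$$

Under Condition 1 these sets are nested. They are bodies as long as $\delta_k>0$, because $S_k$ then contains a neighborhood of $x^*$.

The number $E_0$ is unchanged by the substitution $\hat x=Px$, $\hat H_0=PH_0P^T$ with nonsingular $P$. If $S_0$ contains a ball of radius $R_1$ and lies in a ball of radius $R_2$, the definition gives

$$E_0\le\operatorname{cond}(H_0)\,(R_2/R_1)^2. \tag{10}$$

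For a non-optimal point $x\in S_0$, put

$$W(x)=\max_{z\in S(x)}(g(x),x-z).$$

Convexity, with $z=x^*$, and the definition of $K_k$ give

$$W(x)\ge f(x)-f^*>0,\qquad \|g_k\|_{K_k}\ge W(x_k). \tag{11}$$

We say that the *chord inequality holds at $x$ with constant $\chi>0$* if

$$f(x+\tau h)\le f(x)+\tau(g(x),h)+\tfrac12\chi W(x)\tau^2\qquad\text{for all } h\in S(x)-x,\ \ |\tau|\le1/\chi. \tag{12}$$

This property involves no norm and no coordinate system. If it holds with some constant, it holds with every larger one.

**Condition 2.** There is a positive nonincreasing function $\Phi$ on $(0,\delta_0]$ with the following property. At each non-optimal $x\in S_0$, the chord inequality holds with a constant $\chi(x)$ such that

$$\frac{\chi(x)}{W(x)}\le\Phi\big(f(x)-f^*\big).$$

If one constant $\chi$ serves all these points, then (11) shows that Condition 2 holds with $\Phi(t)=\chi/t$.

The next lemma is a local form of the usual co-coercivity argument. It shows that a large relative change in the gradient requires a decrease in the function.

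**Lemma 3.** *Let Condition 1 hold, let $\delta_k>0$, and let the chord inequality hold at $x_k$ with constant $\chi$. Then*

$$\xi_k\le\frac{8\chi B_k}{\theta^2W(x_k)}. \tag{13}$$

**Proof of Lemma 3.** Write $W=W(x_k)$. If $B_k>W/(2\chi)$, the right-hand side of (13) exceeds $1$ and there is nothing to prove. Assume $B_k\le W/(2\chi)$, and let $h\in S_k-x_k$. The tangent inequality at $x_{k+1}$ gives

$$f(x_k+\tau h)\ge f_{k+1}+(g_{k+1},x_k+\tau h-x_{k+1})=f_k-B_k+\tau(g_{k+1},h).$$

Together with (12), this yields

$$0\le B_k+\tau(y_k,h)+\tfrac12\chi W\tau^2,\qquad|\tau|\le1/\chi .$$

Both signs of $\tau$ are allowed, and $\sqrt{2B_k/(\chi W)}\le1/\chi$. Therefore

$$|(y_k,h)|\le\inf_{0<u\le1/\chi}\Big(\frac{B_k}u+\frac{\chi Wu}2\Big)=\sqrt{2\chi WB_k}.$$

Every element of $K_k$ is a difference of two such vectors $h$, so $\|y_k\|_{K_k}^2\le8\chi WB_k$. Dividing by $\theta^2\|g_k\|_{K_k}^2\ge\theta^2W^2$ proves (13). $\square$

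We can now prove the general estimate.

**Theorem 1.** *Let Conditions 1 and 2 hold. Then, for algorithm (3)–(5) and $0<\varepsilon\le\delta_0$,*

$$N(\varepsilon)\le\frac n{\ln\alpha_m^2}\left[\ln E_0+2\ln\frac{\delta_0}\varepsilon+c\int_\varepsilon^{\delta_0}\Phi(t)\,dt\right]. \tag{14}$$

*In particular, if the chord inequality holds with one constant $\chi$ at all non-optimal points of $S_0$, then for every $k\ge0$*

$$\delta_k\le\delta_0\exp\left\{-\frac{\frac kn\ln\alpha_m^2-\ln E_0}{2+c\chi}\right\}. \tag{15}$$

**Proof of Theorem 1.** Let $\delta_k\ge\varepsilon$. We bound the last two terms of (8).

By convexity,

$$x^*+\frac{\delta_k}{\delta_0}(S_0-x^*)\subseteq S_k .$$

Hence $(\delta_k/\delta_0)K_0\subseteq K_k$, and the volume term in (8) is at most $2\ln(\delta_0/\delta_k)$.

For $i<k$, Lemma 3, the second inequality in (5), and the monotonicity of $\Phi$ give

$$(\alpha_M^2-1)\xi_i\le c\,\Phi(\delta_i)(\delta_i-\delta_{i+1})\le c\int_{\delta_{i+1}}^{\delta_i}\Phi(t)\,dt.$$

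Substituting into (8), we obtain

$$\frac kn\ln\alpha_m^2\le\ln E_0+2\ln\frac{\delta_0}{\delta_k}+c\int_{\delta_k}^{\delta_0}\Phi(t)\,dt. \tag{16}$$

Since $\delta_k\ge\varepsilon$, this proves (14). With $\Phi(t)=\chi/t$, inequality (16) is (15) whenever $\delta_k>0$. If $\delta_k=0$, then (15) is trivial. $\square$

**Remark 1.** The setting of [6] is a special case. Work in the coordinates $\hat x=Vx$. For $h\in S(x)-x$, strong convexity gives

$$\tfrac12\rho_V\|h\|^2\le-(g(x),h)\le W(x).$$

The Lipschitz condition then gives (12) with $\chi=2\kappa_V$.

Lemma 2 also recovers (2) with no loss in its constants. Take every $K_i$ equal to the unit ball in these coordinates. The volume term vanishes, and $E(A_0,K_0)\le\operatorname{cond}(VH_0V^T)$. For exact line search, the standard inequalities $\|y_i\|^2\le2L_VB_i$ and $\|g_i\|^2\ge2\rho_V\delta_i$ ([16], Section 2.1) give

$$\sum_{i<k}\xi_i\le\kappa_V\sum_{i<k}\frac{\delta_i-\delta_{i+1}}{\delta_i}\le\kappa_V\ln\frac{\delta_0}{\delta_k}.$$

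Since $\kappa_V\le\kappa_V^2$, inequality (8) implies (2).

The gain from Theorem 1 is that $\chi$ can stay bounded when $\kappa_V$ is arbitrarily large or infinite, as we show next.

## 4. Acceleration Properties of the Method on Polynomials and Functions of Higher Smoothness

We need two classical inequalities ([17], Section 5.1). Let $\phi$ be a real polynomial of degree at most $m$ with $|\phi|\le M$ on $[0,\ell]$. Markov's inequality states that

$$|\phi'|\le 2m^2M/\ell\qquad\text{on }[0,\ell]. \tag{17}$$

Chebyshev's inequality states that $|\phi(-u)|\le MT_m(1+2u/\ell)$ for $u\ge0$, where $T_m$ is the Chebyshev polynomial. Since $1+2z^2\le\cosh2z$ and $T_m(\cosh z)=\cosh mz$, it implies

$$|\phi(-u)|\le M\cosh\big(2m\sqrt{u/\ell}\big),\qquad u\ge0. \tag{18}$$

**Lemma 4.** *Let $f$ be finite on $\mathbb R^n$ and satisfy Condition 1. Let $x\in S_0$ be non-optimal, $d\ge1$ an integer, and $\lambda\ge0$. Suppose that, for every $h\in S(x)-x$, the function $q(\tau)=f(x+\tau h)$ differs from its Taylor polynomial of order $d$ at $0$ by at most $\lambda W(x)|\tau|^{d+1}$ for $|\tau|\le1$. Then the chord inequality holds at $x$ with*

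$$\chi=8d^2\max\{1,\lambda^{1/d}\}. \tag{19}$$

**Proof of Lemma 4.** Put $W=W(x)$, $\mu=\max\{1,\lambda^{1/d}\}$ and $m=d-1$. Fix $h\in S(x)-x$ and define

$$\psi(\tau)=\frac{q(\tau)-q(0)}\tau-q'(0),\qquad\psi(0)=0 .$$

By convexity, $\psi$ is nondecreasing. Since $q(1)\le q(0)$, we have $\psi(1)\le-q'(0)\le W$. Thus

$$0\le\psi\le W\qquad\text{on }[0,1]. \tag{20}$$

Define $\psi_0$ in the same way from the Taylor polynomial of $q$. It is a polynomial of degree at most $m$ with $\psi_0(0)=0$. For $|\tau|\le1/\mu$,

$$|\psi(\tau)-\psi_0(\tau)|\le W(\mu|\tau|)^d\le\mu W|\tau|\le W. \tag{21}$$

By (20) and (21), $|\psi_0-W/2|\le3W/2$ on $[0,1/\mu]$. Inequality (17) gives

$$|\psi_0'|\le3m^2\mu W\qquad\text{on }[0,1/\mu].$$

Now apply (18) to $\psi_0'$, with $\ell=1/\mu$ and $0\le u\le1/\chi=1/(8d^2\mu)$. The hyperbolic cosine is at most $\cosh(1/\sqrt2)<4/3$. Hence $|\psi_0'(\tau)|\le4m^2\mu W$ for all $|\tau|\le1/\chi$.

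Using $\psi_0(0)=0$ and (21), we get, for these $\tau$,

$$|\psi(\tau)|\le(4m^2+1)\mu W|\tau|\le4d^2\mu W|\tau|=\tfrac12\chi W|\tau|.$$

Since $q(\tau)-q(0)-\tau q'(0)=\tau\psi(\tau)$, this is (12). $\square$

For analytic functions, the next lemma removes the need for bounded sublevel sets. It is the version for projections of the invariance property in Theorem 3 of [6].

**Lemma 5.** *Let $f$ be a nonconstant real analytic convex function on $\mathbb R^n$ that attains its minimum. Then $f(x)=F(Px)$, where $P$ is an $n'\times n$ matrix with orthonormal rows and $F(z)=f(P^Tz)$ has a unique minimizer and bounded sublevel sets. If $(x_k,H_k)$ is a run of (3)–(5) on $f$, then $(Px_k,PH_kP^T)$ is a run on $F$ with the same parameters.*

**Proof of Lemma 5.** The set of minimizers is convex. If it contains a segment, then by analyticity it contains the whole line through that segment. Hence it equals $x^*+U$ for a linear subspace $U$.

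For $u\in U$, any $x$ and $0<t<1$, convexity gives

$$f\big((1-t)x+tx^*+u\big)\le(1-t)f(x)+tf(x^*+u/t)=(1-t)f(x)+tf^*.$$

Letting $t\to0$ yields $f(x+u)\le f(x)$. The same argument at $x+u$ with the vector $-u$ gives equality.

Let the rows of $P$ be an orthonormal basis of $U^\perp$. Then $f(x)=F(Px)$ and $F$ has a unique minimizer. A finite convex function with a unique minimizer has bounded sublevel sets.

Finally, $g(x)=P^T\nabla F(Px)$. Multiply the recursion for $x_k$ by $P$, and multiply (4) by $P$ on the left and $P^T$ on the right. This gives the same recursions for $F$. All quantities in (5) are unchanged. $\square$

**Theorem 2.** *Let $f$ be a convex polynomial of degree at most $d$, let $x_0$ be non-optimal, and let $S_0$ be bounded. Then algorithm (3)–(5) satisfies*

$$\delta_k\le\delta_0\exp\left\{-\frac{\frac kn\ln\alpha_m^2-\ln E_0}{2+8cd^2}\right\},\qquad k=0,1,2,\dots \tag{22}$$

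*If $S_0$ is unbounded but $f$ attains its minimum, then (22) holds with $n$ and $E_0$ replaced by the corresponding quantities for the reduced run of Lemma 5.*

**Proof of Theorem 2.** The restriction of $f$ to any line equals its Taylor polynomial of order $d$. Lemma 4 with $\lambda=0$ gives $\chi=8d^2$ at every non-optimal point of $S_0$, so (15) becomes (22). In the unbounded case, apply this to the polynomial $F$ of Lemma 5. $\square$

The coefficients of the polynomial enter (22) only through $\ln E_0$, which is paid once. Estimate (2) has this property for quadratics, where $\kappa_V=1$. Theorem 2 extends it to every degree, with the same dependence on $n$.

We turn to functions that are only close to polynomials on small sets.

**Theorem 3.** *Let $f$ be finite on $\mathbb R^n$, satisfy Condition 1, and be $d$ times continuously differentiable, $d\ge1$. Fix any norm $\|\cdot\|$. In this norm, let $D$ be the diameter of $S_0$, and suppose that the $d$th derivative of $f$ is Lipschitz with constant $L_d$ on $S_0+K_0$. Then algorithm (3)–(5) has the following properties.*

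*(a) For $0<\varepsilon\le\delta_0$,*

$$N(\varepsilon)\le\frac n{\ln\alpha_m^2}\left[\ln E_0+(2+8cd^2)\ln\frac{\delta_0}\varepsilon+8ec\,d^2\Big(\frac{L_dD^{d+1}}\varepsilon\Big)^{1/d}\right]. \tag{23}$$

*In particular, $\delta_k=O(k^{-d})$ as $k\to\infty$.*

*(b) If $f(x)-f^*\ge\sigma\|x-x^*\|^{d+1}$ on $S_0$ for some $\sigma>0$, then (15) holds with*

$$\chi=\max\big\{8d^2,\ 16e\,d\,(L_d/\sigma)^{1/d}\big\}.$$

*(c) If $f(x)-f^*\ge\sigma\|x-x^*\|^{d}$ on $S_0$ for some $\sigma>0$, then there is a constant $C$, independent of $k$, such that*

$$\delta_k\le C\exp\left\{-\frac{k\ln\alpha_m^2}{n(2+8cd^2)}\right\}. \tag{24}$$

**Proof of Theorem 3.** Let $x\in S_0$ and $t=f(x)-f^*>0$. Let $D(t)$ be any upper bound for the diameter of $S(x)$. For $h\in S(x)-x$ and $|\tau|\le1$, the point $x+\tau h$ lies in the convex set $S_0+K_0$. The Taylor remainder is therefore at most $L_d\|h\|^{d+1}|\tau|^{d+1}/(d+1)!$. Since $W(x)\ge t$, Lemma 4 applies with

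$$\lambda(t)=\frac{L_dD(t)^{d+1}}{(d+1)!\,t}.$$

We will use the bound $(d+1)!\ge2(d/e)^d$.

(a) Take $D(t)=D$. By (11) and (19), Condition 2 holds with

$$\Phi(t)=\frac{8d^2}t\left[1+\frac ed\Big(\frac{L_dD^{d+1}}t\Big)^{1/d}\right].$$

Substituting this into (14) and using $\int_\varepsilon^\infty t^{-1-1/d}\,dt=d\,\varepsilon^{-1/d}$ gives (23). The right-hand side of (23) is at most $C_1\varepsilon^{-1/d}$ on $(0,\delta_0]$, for some $C_1$. If $\delta_k>0$, then $k\le N(\delta_k)\le C_1\delta_k^{-1/d}$, so $\delta_k=O(k^{-d})$.

(b) Take $D(t)=2(t/\sigma)^{1/(d+1)}$. Then $\lambda(t)^{1/d}\le(2e/d)(L_d/\sigma)^{1/d}$ for all $t$. Formula (19) gives the stated constant.

(c) Take $D(t)=2(t/\sigma)^{1/d}$. Then $\lambda(t)^{1/d}=b\,t^{1/d^2}$ for a constant $b\ge0$. Condition 2 holds with the nonincreasing function

$$\Phi(t)=8d^2\big(t^{-1}+b\,t^{1/d^2-1}\big).$$

Its second term is integrable on $(0,\delta_0]$. Hence (16) gives

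$$\frac kn\ln\alpha_m^2\le C_2+(2+8cd^2)\ln\frac{\delta_0}{\delta_k}$$

whenever $\delta_k>0$, with $C_2$ independent of $k$. This proves (24). $\square$

The power $\varepsilon^{-1/d}$ in (23) is that of the basic tensor method of order $d$ [9]. The r-algorithm attains it without higher derivatives, at the price of a factor proportional to $n$. Since the method does not depend on $d$, part (a) holds for all admissible orders at once. In particular, on a convex function in $C^\infty(\mathbb R^n)$ with bounded $S_0$, the error decreases faster than every power of $1/k$.

For analytic functions, the growth hypothesis of part (c) holds automatically after the reduction of Lemma 5.

**Theorem 4.** *Let $f$ be a nonconstant real analytic convex function on $\mathbb R^n$ with a minimizer $x^*$. Let $p$ be the supremum of the orders of vanishing of $f-f^*$ at $x^*$, taken over the lines through $x^*$ on which $f$ is not constant. Then $p$ is finite. For every $x_0$ and every $H_0>0$, algorithm (3)–(5) satisfies (24) with $d=p$ and some constant $C$ independent of $k$.*

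**Proof of Theorem 4.** The reduction of Lemma 5 preserves $p$ and does not increase $n$. We may therefore assume that $x^*=0$ is the unique minimizer and that $S_0$ is compact. We may also assume $x_0\ne0$.

For a unit vector $v$, let $a_j(v)$ be the coefficient of $\tau^j$ in the Taylor series of $f(\tau v)$. The sets

$$Z_m=\{v:\|v\|=1,\ a_1(v)=\dots=a_m(v)=0\}$$

are compact and nested. A point of their intersection would give a line of minimizers, so some $Z_m$ is empty. The least such $m$ is $p$. By compactness, there is $a>0$ with $\max_{1\le j\le p}|a_j(v)|\ge a$ for all unit $v$.

All norms on the space of polynomials of degree at most $p$ are equivalent. Hence there is $b_p>0$ such that, for $0<r\le1$,

$$\max_{0\le u\le1}\Big|\sum_{j=1}^pa_j(v)r^ju^j\Big|\ge b_p\max_{1\le j\le p}|a_j(v)|r^j\ge b_p\,a\,r^p .$$

The function $f(\tau v)-f^*$ is nonnegative and nondecreasing for $\tau\ge0$. By Taylor's formula, uniformly in $v$,

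$$f(rv)-f^*=\max_{0\le u\le1}|f(urv)-f^*|\ge b_p\,a\,r^p-O(r^{p+1}).$$

Thus $f(x)-f^*\ge\sigma\|x\|^p$ near $0$ for some $\sigma>0$. On the rest of $S_0$, the function $f-f^*$ is bounded away from zero, so the inequality holds on all of $S_0$ after decreasing $\sigma$. The $p$th derivative is Lipschitz on the compact convex set $S_0+K_0$. Theorem 3(c) with $d=p$ completes the proof. $\square$

## 5. Convergence Rate of the Method on Self-Concordant Functions

In [5,6] the r-algorithm is compared with Newton's method. Theorem 1 extends this comparison to self-concordant functions, the usual class for affine-invariant analysis of Newton's method.

A closed convex function of class $C^3$ on an open domain is *standard self-concordant* if

$$|\nabla^3f(x)[h,h,h]|\le2(\nabla^2f(x)h,h)^{3/2}$$

for all $x$ in the domain and all $h$. Put $b=(\nabla^2f(x)h,h)^{1/2}$. We use two known facts ([16], Section 5.1). First, if $x+h$ lies in the domain, then

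$$f(x+h)-f(x)-(g(x),h)\ge b-\ln(1+b)\ge\frac{b^2}{2(1+b)}. \tag{25}$$

Second, if $u=b|\tau|<1$, then $x+\tau h$ lies in the domain and

$$f(x+\tau h)-f(x)-\tau(g(x),h)\le-u-\ln(1-u)\le\frac{u^2}{2(1-u)}. \tag{26}$$

**Theorem 5.** *Let $f$ be standard self-concordant and satisfy Condition 1. Then, for algorithm (3)–(5) and $0<\varepsilon\le\delta_0$,*

$$N(\varepsilon)\le\frac n{\ln\alpha_m^2}\left[\ln E_0+6c\,\delta_0+(2+6c)\ln\frac{\delta_0}\varepsilon\right]. \tag{27}$$

**Proof of Theorem 5.** Let $x\in S_0$ be non-optimal, $W=W(x)$ and $h\in S(x)-x$. The left-hand side of (25) is at most $W$, so

$$b^2\le2W+2bW\le2W+2W^2+\tfrac12b^2 .$$

Hence $b^2\le4W(1+W)$.

Put $\chi(x)=6(1+W)$. For $|\tau|\le1/\chi(x)$ we have $b|\tau|\le1/3$. The right-hand side of (26) is then at most

$$\tfrac34b^2\tau^2\le3W(1+W)\tau^2=\tfrac12\chi(x)W\tau^2 .$$

This is (12). By (11), Condition 2 holds with $\Phi(t)=6(1+1/t)$, and (14) gives (27). $\square$

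The damped Newton method needs $O(1+\delta_0)$ iterations to enter its region of quadratic convergence [16]. Estimate (27) has the same linear dependence on $\delta_0$, multiplied by $n$. Apart from the line search, an iteration of the r-algorithm costs $O(n^2)$ operations and uses no Hessian.

The BFGS bounds in [8] assume strong self-concordance and contain terms at least quadratic in $\delta_0$ for large $\delta_0$. Those terms carry no factor $n$, and the bounds include a superlinear phase, so neither result implies the other.

## 6. Examples

All three examples use $H_0=I$ and $n\ge2$. They are worked out analytically; no numerical experiments are reported.

### 6.1. Quartic Function with a Degenerate Minimum

Section 6.4 of [6] tests the method on

$$f(x)=\Big(\sum_{i=1}^na_ix_i^2\Big)^2,\qquad a_i=a_{\max}^{(i-1)/(n-1)},\qquad a_{\max}\ge1 .$$

For $n=1000$ and $a_{\max}=10^4$, it reports 653 iterations for the r-algorithm against 5204 for BFGS. The Hessian vanishes at the minimum, so (2) does not apply in any coordinates.

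Here $K_0$ is an ellipsoid $\{h:\sum a_ih_i^2\le R^2\}$, and therefore

$$E_0=\frac{(\prod_i a_i)^{1/n}}{\min_i a_i}=\sqrt{a_{\max}}.$$

Theorem 2 gives $N(\varepsilon)=O\big(n\ln(a_{\max}\delta_0/\varepsilon)\big)$ from every non-optimal starting point.

### 6.2. Strongly Convex Function with Curvature Varying between Levels

The improvement is unbounded even within the class treated in [6]. Let $0<\nu\le1$. Put $\varphi(u)=u^4+\nu u^2$ for $|u|\le3$, and extend $\varphi$ as a $C^2$ function with constant second derivative for $|u|>3$. Then $f(x)=\sum_i\varphi(x_i)$ is strongly convex and has a Lipschitz gradient.

Along a coordinate axis, the second derivative of $f$ takes the values $2\nu$ and $108+2\nu$. No linear change of variables alters their ratio, so $\kappa_V\ge54/\nu$. The rate in (2), like any rate proportional to a negative power of $\kappa_V$, tends to zero as $\nu\to0$.

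Let $f(x_0)=1$. Then $S_0+K_0\subseteq[-3,3]^n$, where $f$ is a quartic polynomial. Lemma 4 gives $\chi=128$. The set $S_0$ lies between the balls of radii $1/2$ and $\sqrt n$ about the origin, so $E_0\le4n$ by (10). Theorem 1 gives $N(\varepsilon)=O(n\ln(n/\varepsilon))$ uniformly in $\nu$.

### 6.3. Quadratic Function and the Dependence on the Dimension

The classical chain function ([16], Section 2.1) shows that the factor $n$ cannot be dropped from the iteration count. Let $f(x)=\frac12(Qx,x)-(e_1,x)$, where $Q$ is tridiagonal with entries $-1,2,-1$. Start from $x_0=0$.

By induction in (4), the range of $H_k-I$ lies in the span of $g_0,\dots,g_k$. Consequently, $x_k$ lies in the span of the first $k$ coordinate vectors $e_1,\dots,e_k$. The minimum of $f$ on this subspace is $-k/(2k+2)$. Thus $\delta_{n-1}\ge\delta_0/n^2$, that is,

$$N(\delta_0/n^2)\ge n-1 .$$

By (10), $E_0\le\operatorname{cond}(Q)=O(n^2)$, so Theorem 2 gives $N(\delta_0/n^2)=O(n\ln n)$. At this accuracy the bound is sharp up to a factor $\ln n$.

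## 7. Conclusions

The analysis of the r-algorithm does not need a single coordinate system in which the objective is well conditioned. It is enough to control curvature along the chords of each sublevel set. Because these sets are nested, passing from one level to the next costs only a volume term.

For convex objectives with a bounded initial sublevel set, and with exact or strong Wolfe line search, this gives three kinds of guarantee. On polynomials, the linear rate depends only on the degree, the dimension and the parameters of the method. With a Lipschitz $d$th derivative, the error is $O(k^{-d})$. On self-concordant functions, the iteration bound is linear in the initial error. On real analytic convex functions on $\mathbb R^n$, the existence of a minimizer already implies R-linear convergence of the function values.

The estimates count iterations in exact arithmetic and do not bound the cost of the line search. We have not shown that the factor $d^2$ or the exponent $1/d$ is optimal for the method. Nonconvex objectives, nonsmooth objectives and the Hestenes–Stiefel variant proposed in [6] are not covered.

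## References

1. Shor, N.Z.; Zhurbenko, N.G. A minimization method using the operation of extension of the space in the direction of the difference of two successive gradients. *Cybernetics* **1971**, *7*, 450–459.
2. Shor, N.Z. *Minimization Methods for Non-Differentiable Functions*; Springer: Berlin/Heidelberg, Germany, 1985.
3. Skokov, V.A. Note on minimization methods employing space stretching. *Cybernetics* **1974**, *10*, 689–692.
4. Burke, J.V.; Lewis, A.S.; Overton, M.L. The speed of Shor's R-algorithm. *IMA J. Numer. Anal.* **2008**, *28*, 711–720.
5. Tovbis, E.; Krutikov, V.; Kazakovtsev, L. Newtonian property of subgradient method with optimization of metric matrix parameter correction. *Mathematics* **2024**, *12*, 1618.
6. Krutikov, V.; Tovbis, E.; Gutova, S.; Rozhnov, I.; Kazakovtsev, L. Properties and application of incomplete orthogonalization in the directions of gradient difference in optimization methods. *Mathematics* **2025**, *13*, 4036.
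7. Ding, L.; Jin, Q.; Yang, J.; Zhou, B. On the complexity of the BFGS method for smooth convex optimization without strong convexity. *arXiv* **2026**, arXiv:2608.16009.
8. Jin, Q.; Mokhtari, A. Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance. *arXiv* **2025**, arXiv:2507.00361.
9. Nesterov, Y. Implementable tensor methods in unconstrained convex optimization. *Math. Program.* **2021**, *186*, 157–183.
10. Slot, L.; Steurer, D.; Wiedmer, M. Hesse's redemption: Efficient convex polynomial programming. *arXiv* **2025**, arXiv:2511.03440.
11. Nemirovskii, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: Chichester, UK, 1983.
12. Powell, M.J.D. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*; SIAM–AMS Proceedings, Volume 9; AMS: Providence, RI, USA, 1976; pp. 53–72.
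13. Jaggi, M. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In Proceedings of the 30th International Conference on Machine Learning, Atlanta, GA, USA, 2013; pp. 427–435.
14. d'Aspremont, A.; Guzmán, C.; Jaggi, M. An optimal affine invariant smooth minimization algorithm. *arXiv* **2013**, arXiv:1301.0465.
15. Ahmadi, A.A.; Chaudhry, A.; Zhang, J. Higher-order Newton methods with polynomial work per iteration. *arXiv* **2023**, arXiv:2311.06374.
16. Nesterov, Y. *Lectures on Convex Optimization*, 2nd ed.; Springer: Cham, Switzerland, 2018.
17. Borwein, P.; Erdélyi, T. *Polynomials and Polynomial Inequalities*; Springer: New York, NY, USA, 1995.
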